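# The numerical cost of acceptance under two conditioning rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence measure can be conditioned directly or through its dual. For belief functions, these operations are the geometric rule and Dempster's rule. This paper studies the tie-free confidence measures on $n$ states whose accepted propositions remain deductively closed under every sequence of the two operations. They order events by lexicographic trees, and every such ordering is represented by a belief function. We determine, up to constant factors, how many binary places this representation needs in order to separate the events. The answer is $\Theta(2^n)$ in the worst case, and $\Theta(2^n/n^{3/2})$ for all but a vanishing fraction of the trees. The lower bounds hold for all 2-monotone capacities. They fail for coherent lower probabilities, where $O(n^2)$ places always suffice.

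## 1 INTRODUCTION

Dubois and Prade (1995) call a proposition accepted when it receives more confidence than its negation. A confidence measure is an *acceptance function* if the accepted propositions form a deductively closed set, and it is *context-tolerant* if this remains true after conditioning. They determine the belief functions that are acceptance functions. They also point out that a measure and its dual, which accept the same propositions, give rise to two different conditioning rules.

Later work has studied closure under one rule at a time. Context tolerance corresponds to preferential inference (Friedman and Halpern, 2001; Dubois, Fargier and Prade, 2004). The context-tolerant probabilities are essentially the big-stepped ones, in which each state outweighs all less probable states together (Snow, 1999; Benferhat, Dubois and Prade, 1999). Closest to the present paper, Dubois, Fargier and Prade (1998) describe the context-tolerant belief functions and give families of context-tolerant plausibility functions. They stress that tolerance for one rule does not imply tolerance for the other.

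We ask how far the numerical representation of acceptance extends when both rules may be used, in any order. We restrict attention to measures without ties. For a single rule, the accepted beliefs then depend only on a ranking of the $n$ states, and probabilities proportional to $1,2,\dots,2^{n-1}$ reproduce them. For the two rules together, they depend on a lexicographic tree, a structure known in preference modelling (Booth et al., 2010). There are doubly exponentially many such trees.

Each tree can be represented by a belief function. This follows from the representation theorem of Wong et al. (1991); see also Chambers and Echenique (2009) for supermodular functions. We know of no earlier lower bound on the precision that these theorems require. We prove the following.

* For $n\ge6$, some tree forces every 2-monotone representation, and hence every belief function, to give a state a positive value below $2^{-2^{n-6}}$. A belief function with $2^n$ bits of precision exists for every tree (Propositions 3 and 5).
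* For almost all trees, the precision needed is of order exactly $2^n/n^{3/2}$, both for belief functions and for 2-monotone capacities (Proposition 8).

Forcing large numbers through a long sequence of inequalities is a familiar method for threshold gates (Håstad, 1994; Podolskii, 2009). The main work here is to find how long such a sequence is in a random tree.

Section 2 sets out the two rules. Section 3 introduces trees and precision. Section 4 proves the upper bounds, and Section 5 the lower bounds.

## 2 TWO WAYS OF CONDITIONING

Let $\Omega$ be a set of $n\ge 2$ states, whose subsets are called events. A *confidence measure* is an inclusion-monotone function $g$ on events with $g(\emptyset)=0$ and $g(\Omega)=1$. It is *tie-free* if distinct events have distinct values. It is *2-monotone* if

$$g(D\cup A)-g(D)\le g(D'\cup A)-g(D')\quad\text{whenever } D\subseteq D',\ A\cap D'=\emptyset. \tag{1}$$

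A *belief function* has the form $g(A)=\sum_{\emptyset\ne F\subseteq A}m(F)$ with masses $m(F)\ge0$, and is 2-monotone. A *coherent lower probability* is a lower envelope of probability measures. Logarithms are to base 2.

The first way of conditioning on $C$ restricts $g$ to the subsets of $C$. The second restricts the dual measure $1-g(\bar A)$ and then dualizes again. Up to normalization, it gives $A\mapsto g(\bar C\cup A)-g(\bar C)$. Sequences of the two operations therefore produce, up to normalization, exactly the functions

$$A\mapsto g(D\cup A)-g(D)\qquad(A\subseteq C),$$

where $C\neq\emptyset$ and $D\cap C=\emptyset$. Here $D$ collects the states eliminated by the second rule. These functions are among the updates considered by Gilboa and Schmeidler (1993).

Accordingly, $A\subseteq C$ is *accepted in the situation* $(D,C)$ if

$$g(D\cup A)>g(D\cup(C\setminus A)). \tag{2}$$

We call $g$ *doubly tolerant* if, in every situation, the accepted sets are closed under intersection. Any two distinct events are compared by (2) in some situation: take $D$ to be their intersection and $C$ their symmetric difference. Thus two measures accept the same propositions in all situations exactly when they order events in the same way.

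## 3 GENERAL PROPERTIES OF DOUBLY TOLERANT FUNCTIONS

The nodes of a *tree* $T$ on $\Omega$ are the binary words of length at most $n$. The letter 0 is a left turn and 1 is a right turn. Each internal node $v$ has a label $x_v\in\Omega$, and no label repeats along a branch. We use the following notation.

* $D_v$ is the set of labels at which the path to $v$ turns right.
* $C_v$ is the set of states that label no proper ancestor of $v$.
* $T_v$ is the subtree at $v$. It is a tree on $C_v$, of *height* $|C_v|$.

The nodes *below* $v$ are those of $T_v$, including $v$.

The map $v\mapsto D_v$ is a bijection from leaves to events. Reading the leaves from left to right gives a linear order $\prec$ on events that extends inclusion. A confidence measure *represents* $T$ if it is strictly increasing along $\prec$.

**Proposition 1:** A tie-free confidence measure is doubly tolerant if and only if it represents a tree.

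Proof: Let $g$ be tie-free and doubly tolerant. In a situation $(D,C)$, the accepted sets are closed under supersets and intersections, and include exactly one set of each complementary pair. They are therefore the subsets of $C$ containing some state $x$. Since $\{x\}$ is accepted, monotonicity gives $g(D\cup A)>g(D\cup A')$ whenever $A,A'\subseteq C$ and $x\in A\setminus A'$. Working down from the root, let $x_v$ be this state for $(D_v,C_v)$. Then $g$ represents the resulting tree.

Conversely, let $g$ represent a tree and fix $(D,C)$. Descend from the root, turning right at labels in $D$ and left at labels outside $D\cup C$, until a label $x\in C$ is met. Then (2) holds exactly when $x\in A$. ∎

For example, the ordering

$$\emptyset\prec c\prec b\prec bc\prec a\prec ab\prec ac\prec abc$$

comes from a tree, but from no probability measure. The proof shows that the first rule alone consults only the leftmost branch, and the second alone only the rightmost branch.

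The number of trees satisfies $t_n=nt_{n-1}^2$, so $t_n\ge2^{2^{n-2}}$. A *random tree* is one chosen uniformly. Its root label is uniform, and given that label its two subtrees are independent random trees.

The *precision* of a tie-free measure is $\log(1/\delta)$, where $\delta$ is the least difference between the values of distinct events. Equivalently, $\delta$ is the narrowest margin by which a proposition is ever accepted in (2). Let $b_{\rm Bel}(T)$ and $b_2(T)$ be the infima of the precision over, respectively, the belief functions and the 2-monotone measures that represent $T$. Then $b_2(T)\le b_{\rm Bel}(T)$.

Without 2-monotonicity, little precision is needed.

**Proposition 2:** Every tree is represented by a confidence measure of precision at most $n$, and by a coherent lower probability of precision $O(n^2)$.

Proof: Let $r(A)\in\{0,\dots,2^n-1\}$ be the rank of $A$ in $\prec$. For the first claim, take $r/(2^n-1)$.

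For the second, list the labels of the leftmost branch from the root down as $\omega_n,\dots,\omega_1$. Let $i(A)$ be the largest index in $A$, which is nondecreasing along $\prec$. Put $M=n2^n$ and

$$G(\emptyset)=0,\qquad G(\Omega)=(n+1)2^nM^n,\qquad G(A)=r(A)M^{i(A)}\ \text{ otherwise}.$$

Then $G/G(\Omega)$ represents the tree with precision $O(n^2)$.

Fix $A\ne\emptyset,\Omega$ and let $i=i(A)$. Give weight $M^i/n$ to each state of $A\setminus\{\omega_i\}$, and give the rest of $G(A)$ to $\omega_i$. Share $G(\Omega)-G(A)$ equally among the states outside $A$. This additive measure agrees with $G$ on $A$ and $\Omega$. It dominates $G$ on every other nonempty event $B$:

* If $B\not\subseteq A$, its weight is at least $2^nM^n\ge G(B)$.
* If $\omega_i\in B\subsetneq A$, its weight is at least $G(A)-M^i\ge G(B)$.
* If $B\subseteq A\setminus\{\omega_i\}$, its weight is at least $2^nM^{i-1}\ge G(B)$.

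Hence $G/G(\Omega)$ is a lower envelope of probabilities. ∎

## 4 BELIEF FUNCTIONS REPRESENTING A TREE

### 4.1 A CONSTRUCTION

We first define a quantity $X$ that will bound the precision. For a leaf, let $X(v)=1$. For a node $v$ of height $h\ge1$, put $L=\min(h-1,\lceil10\log h\rceil)$. A *coincidence* at $v$ is a pair $(i,j)$, with $1\le i,j\le L$, such that $v01^{i-1}$ and $v10^{j-1}$ have the same label.

To each pair $(i,j)$ associate the nodes $P=v01^i$ and $Q=v10^j$, and the set

$$\mathcal C_{ij}=\{P,Q\}\cup\{v01^a0:0\le a<i\}\cup\{v10^a1:0\le a<j\}.$$

This set is a *cut*: it meets each branch through $v$ exactly once. Let $X(v)$ be the least of $X(v0)+X(v1)$ and the numbers

$$\sum_{w\in\mathcal C_{ij}}X(w)-\min\big(X(P),X(Q)\big)+2, \tag{3}$$

where $(i,j)$ ranges over the coincidences at $v$. Write $X(T)$ for the value at the root.

The value $X(v)$ depends only on $T_v$ and is unchanged by renaming states. It is at most the sum of $X$ over any cut below $v$. In particular, $1\le X(v)\le2^h$.

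**Proposition 3:** For every tree, $b_{\rm Bel}(T)\le X(T)\le2^n$.

Proof: Call a set $F$ *relevant* to $v$ if $F\subseteq D_v\cup C_v$ and $F\not\subseteq D_v$. We assign integer masses one at a time. At any stage, the *load* of $v$ is 1 plus the total mass already assigned to sets relevant to $v$. A descendant of $v$ never has a larger load than $v$.

Every nonempty event equals $D_{u1}$ for exactly one internal node $u$, and its predecessor in $\prec$ is $D_u\cup C_{u0}$. Going through the events in increasing order, let $m(D_{u1})$ be the current load of $u0$. All sets relevant to $u0$ have been treated by then. The unnormalized belief function therefore satisfies

$$\mathrm{Bel}(D_{u1})\ge \mathrm{Bel}(D_u)+m(D_{u1})=\mathrm{Bel}(D_u\cup C_{u0})+1.$$

After normalization it represents $T$, with precision at most the logarithm of the total mass.

The masses belonging to the internal nodes below $v$ are assigned consecutively, to sets relevant to $v$. Call this *processing* $v$. We show by induction that processing $v$ multiplies its load by at most $2^{X(v)-1}$. At the root, whose initial load is 1, this proves the proposition. For a leaf there is nothing to show.

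Take a cut consisting of proper descendants of $v$. By induction, processing a member $w$ multiplies the load of $v$ by at most $2^{X(w)-1}$. Between consecutive members, exactly one further mass is assigned, and it at most doubles the load of $v$. The total factor is thus at most $2^{\sum X(w)-1}$. The cut $\{v0,v1\}$ gives the first bound in the definition of $X$.

Now let $(i,j)$ be a coincidence, with repeated label $z$. Let $M$ be the load of $v$ just before $P$ is processed. After processing $P$ and assigning $m(D_{v1})$, this load is at most $2^{X(P)}M$.

None of these new masses is relevant to $Q$. Indeed, the sets treated while processing $P$ contain $z\notin D_Q\cup C_Q$, and $D_{v1}=D_Q$. So the load of $Q$ is still at most $M$. After $Q$ is processed, the load of $v$ is at most

$$\big(2^{X(P)}+2^{X(Q)-1}\big)M\le2^{\max(X(P),X(Q))+1}M.$$

Hence $P$ and $Q$ together count as one member of the cut, of value $\max(X(P),X(Q))+2$. This gives (3). ∎

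### 4.2 ITS COST FOR A RANDOM TREE

The exponent $3/2$, here and in the lower bound, comes from the identity

$$\sum_{i,j\ge1}2^{-1-\max(i,j)}=\sum_{a\ge1}(2a-1)2^{-1-a}=\frac32. \tag{4}$$

**Proposition 4:** There is a constant $c_2$ such that a random tree satisfies $X(T)\le c_22^n/n^{3/2}$ with probability tending to 1.

Proof: Let $2^hy_h$ be the mean of $X$ at height $h$. Take $h$ large, so that $L=\lceil10\log h\rceil$.

Applying an independent uniform permutation to the labels of the right subtree preserves the distribution of the tree. It also preserves every value of $X$ other than that at the root. Thus the set of coincidences at the root is independent of those other values.

A given pair is a coincidence with probability $1/(h-1)$. Two given distinct pairs are both coincidences with probability at most $1/((h-1)(h-2))$. Hence the probability that $(i,j)$ is the only coincidence is

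$$q_{ij}=1/h+O(L^2/h^2).$$

When there is no coincidence, $X$ at the root is the sum of its values at the children. Consequently

$$\Big(1-\frac{L^2}{h-1}\Big)y_{h-1}\le y_h\le y_{h-1}.$$

Write $y=y_{h-1}$. Applying these inequalities at the preceding heights gives

$$y_{h-a}=\big(1+O(L^3/h)\big)\,y\qquad(1\le a\le L+1). \tag{5}$$

Put $\varepsilon=yL^3/h+h^{-5}$. For a node $w$ of depth $a$, where $1\le a\le L+1$, let $Y(w)$ be the sum of $X$ over the nodes of depth $L+1$ below $w$. Then $X(w)\le Y(w)$, and by (5) both have mean $2^{h-a}(y+O(\varepsilon))$.

The variable $Y(w)$ is a sum of at most $2^L$ independent terms in $[0,2^{h-L-1}]$. Its standard deviation is therefore at most $2^hh^{-5}$. It follows that

$$\mathbb E\,\big|X(w)-2^{h-a}y\big|=O(2^h\varepsilon).$$

Apply this estimate to $P$ and $Q$, and apply (5) to the sum over the cut. Expression (3) then has mean

$$2^h\big(y-2^{-1-\max(i,j)}y+O(\varepsilon)\big).$$

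Bound $X$ by (3) when there is exactly one coincidence, and by the sum over the children otherwise. The terms of (4) with $\max(i,j)>L$ total $O(L2^{-L})$, so

$$
\begin{aligned}
y_h&\le y-\sum_{i,j\le L}q_{ij}\big(2^{-1-\max(i,j)}y-O(\varepsilon)\big)\\
&\le\Big(1-\frac3{2h}+O\Big(\frac{\log^5h}{h^2}\Big)\Big)y_{h-1}+O(h^{-5}).
\end{aligned}
$$

Thus $z_h=h^{3/2}y_h$ satisfies $z_h\le(1+O(h^{-2}\log^5h))z_{h-1}+O(h^{-7/2})$, and is bounded.

Finally, $X(T)$ is at most the sum of $X$ over the nodes of depth $\lfloor n/2\rfloor$. This sum has mean $O(2^n/n^{3/2})$ and standard deviation $O(2^{3n/4})$. Chebyshev's inequality completes the proof. ∎

## 5 LOWER BOUNDS FOR 2-MONOTONE FUNCTIONS

If a 2-monotone measure $g$ represents $T$, put

$$g_v(A)=g(D_v\cup A)-g(D_v)\qquad(A\subseteq C_v).$$

After normalization, $g_v$ is a 2-monotone measure representing $T_v$. Both lower bounds use the same mechanism. The ordering within a subtree forces one increment of $g$ to be much larger than another, and (1) carries the larger increment into a later subtree.

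### 5.1 AN EXAMPLE OF MAXIMAL ORDER

**Proposition 5:** For $n\ge6$, there are a tree $T$ and a state $\omega$ such that every 2-monotone measure representing $T$ satisfies

$$0<g(\{\omega\})<2^{-2^{n-6}}.$$

In particular, $b_2(T)\ge2^{n-6}$.

Proof: Let $\mathcal U$ be the set of binary words of length $n-5$ in which every suffix $q$ satisfies:

i) $q$ contains at least $\lfloor|q|/4\rfloor$ ones;

ii) if $q$ is preceded by 0, it begins with at most $\lfloor|q|/4\rfloor+2$ ones.

Consider a uniformly random word. A shortest suffix violating i) consists of four zeros followed by $4i$ letters with exactly $i$ ones, for some $i\ge0$. Since $\binom{4i}{i}\le(256/27)^i$, condition i) fails with probability at most

$$\frac1{16}\sum_{i\ge0}\Big(\frac{16}{27}\Big)^i=\frac{27}{176}.$$

Condition ii) fails with probability at most $\sum_{l\ge3}2^{-\lfloor l/4\rfloor-4}=5/16$. The total is less than $1/2$, so $|\mathcal U|\ge2^{n-6}$.

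For $u\in\mathcal U$, the node $s=u011$ has height 2. Write $C_s=\{x_s,a_s\}$. We label the paths to these nodes from left to right, the first one arbitrarily.

Let $u=p0q$ and $u'=p1q'$ be consecutive words of $\mathcal U$, and put $s=u011$ and $s'=u'011$. Let $j$ be the number of leading ones of $q$, and let $v=p01^j$. Then $s$ lies below $v0$. By ii) for $q$ and i) for $q'$, the word $q'011$ contains at least $j$ ones.

The path from $p1$ to $s'$ is still unlabelled, and the states available for it are those of $C_{p1}=C_{p0}$. Place the $j$ states of $D_v\setminus D_p$ at right turns of this path. Complete the path, including the label of $s'$, without using $x_v$. Then

$$D_v\subseteq D_{s'}\quad\text{and}\quad a_{s'}=x_v.$$

When all these paths are labelled, complete the tree arbitrarily.

Let $g$ be a 2-monotone representation, and put $\alpha_s=g_s(\{a_s\})$. The ordering gives $g_s(\{x_s\})>\alpha_s$, so (1) gives $g_s(C_s)>2\alpha_s$. For consecutive nodes as above,

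$$\alpha_{s'}\ge g_v(\{x_v\})>g(D_s\cup C_s)-g(D_v)\ge g_s(C_s)>2\alpha_s.$$

The first inequality is (1), and the second holds because $s$ lies below $v0$.

The last $\alpha_s$ is less than $1/2$, so the first is less than $2^{-|\mathcal U|}$. Take $\omega=a_s$ for the first node $s$. Then $g(\{\omega\})\le\alpha_s$ by (1). ∎

### 5.2 CHAINS IN A RANDOM TREE

In a random tree the labels cannot be arranged to suit us. We instead select large subtrees between which increments can be carried.

For a tree of large height $h$, put $k=\lceil\log h\rceil$. Its *crest* $B(T)=D_{1^k}$ consists of the first $k$ labels of its rightmost branch. Put also

$$d=\lceil h^{1/10}\rceil,\qquad k'=\lceil\log(h-d)\rceil,\qquad \ell=d+k'.$$

For large $h$, we have $k<d$ and $\ell=O(h^{1/10})$.

A *block* is a node $s$ of depth $d$. Its crest $B_s=B(T_s)$ has $k'$ states. Its *trace* consists of the $\ell$ proper ancestors of $s1^{k'}$. The states that do not occur on the trace are exactly those of $C_s\setminus B_s$.

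For a block $s$ to the left of a block $s'$, let

$$W(s,s')=(D_s\setminus D_{s'})\cup B_s.$$

A state *obstructs* $(s,s')$ if it belongs to $W(s,s')$ and occurs on the trace of $s'$. A *chain* is a list of blocks, from left to right, in which no consecutive pair is obstructed.

For an unobstructed pair, $W(s,s')\subseteq C_{s'}\setminus B_{s'}$. If $g$ is a 2-monotone representation, then (1) and monotonicity give

$$g_s(B_s)\le g(D_s\cup D_{s'}\cup B_s)-g(D_s\cup D_{s'})\le g_{s'}\big(W(s,s')\big). \tag{6}$$

**Proposition 6:** Let $h$ be large, and fix a nonempty set $W$ of at most $2k$ states. In a random tree of height $h$, one can select a possibly empty chain $s_1,\dots,s_N$, using only the labels on the traces, so that:

i) if $N>0$, then $W\cap B(T)=\emptyset$ and $W\subseteq C_{s_1}\setminus B_{s_1}$;

ii) no selected block lies below $1^k$;

iii) $\mathbb EN\ge2^d\big(1-\frac{3d}{2h}-O(k^2/h)\big)$.

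Proof: *Construction.* For each node $p$ of depth $d-t$, with $0\le t\le d$, we build a chain $\Gamma_p$ of blocks below $p$ that begins with $p0^t$. It depends only on which trace nodes in $T_p$ have equal labels. For $t=0$, it consists of $p$ alone.

For $t\ge1$, let $s$ be the last block of $\Gamma_{p0}$ and $s'$ the first block of $\Gamma_{p1}$. If $(s,s')$ is unobstructed, concatenate the two chains. Otherwise call $p$ *broken*. To *give up* at $p$ means to keep only the block $p0^t$.

At a broken node, give up if $t=1$. Also give up if any of the nodes $p01^a$ or $p10^a$, for $0\le a\le t-2$, is broken.

In the remaining case, $\Gamma_{p0}$ consists of the chains $\Gamma_{p01^a0}$ followed by $s=p01^{t-1}$. Likewise, $\Gamma_{p1}$ consists of $s'=p10^{t-1}$ followed by the chains $\Gamma_{p10^a1}$. Let $z$ be the obstructing state that occurs highest on the trace of $s$. It occurs on both traces strictly below $p$. Make the first applicable deletion in the following list.

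* If $z\in B_s$, delete $s$. Its predecessor $s^-$ forms an unobstructed pair with $s$, and $z\notin D_s$. Hence $z\notin D_{s^-}\cup B_{s^-}$.
* If $z\in B_{s'}$, delete $s'$. This block forms an unobstructed pair with its successor, so $z$ is absent from the successor's trace.
* Otherwise $z$ labels $u=p01^{i-1}$ and $u'=p10^{j-1}$, with $1\le i,j<t$. If $i\ge j$, delete the blocks below $u1$. The new last block of the left chain lies below $u0$, so $z$ belongs neither to its set $D$ nor to its crest. If $i<j$, delete the blocks below $u'0$. The new first block of the right chain lies below $u'1$, so $z$ belongs to its set $D$, while $z\notin B_s$.

In every case both chains remain nonempty, the block $p0^t$ survives, and $z$ does not obstruct the new pair of end blocks. Concatenate if this pair is unobstructed, and give up otherwise.

*Expected loss.* Apply an independent uniform permutation to the $H\ge h-d$ labels of $T_{p1}$. This preserves the distribution, the chains $\Gamma_{p0}$ and $\Gamma_{p1}$, and the broken nodes in both subtrees. A specified node of $T_{p0}$ and a specified node of $T_{p1}$ then have equal labels with probability $1/H$. Two specified equalities involving different states have joint probability at most $1/(H(H-1))$.

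Thus $p$ is broken with probability at most $\ell^2/H$, whatever has happened inside its two subtrees. The probability of giving up because of another broken node is $O(d\ell^4/h^2)$.

The two positions of $z$ determine the deletion and the new end blocks. Giving up after a deletion requires a second equality involving a different state. A union bound gives probability $O(\ell^4/h^2)$ for this. Giving up loses at most $2^t$ blocks.

At most $2k'(t+k')$ pairs of positions involve a crest, and each such pair costs one block. This count also covers giving up when $t=1$. Any other pair $(i,j)$ costs at most $2^{t-1-\max(i,j)}$ blocks. By (4), the expected number of blocks lost at $p$ is at most

$$\frac{\frac32\,2^t+2k'(t+k')}{h-d}+O\Big(\frac{2^t\ell^5}{h^2}\Big).$$

There are $2^{d-t}$ nodes for each $t$. Summing over $1\le t\le d$, and using $\ell^6=o(h)$, the chain $\Gamma$ at the root has expected length at least

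$$2^d\Big(1-\frac{3d}{2h}-O(k^2/h)\Big).$$

*The two ends.* Consider the blocks $e=0^d$ and $e'=0^k10^{d-k-1}$. The first always belongs to $\Gamma$. The second belongs to $\Gamma$ unless one of their $k+1$ common ancestors is broken, which has probability $O(k\ell^2/h)$.

Select the empty chain in any of the following cases.

* $W$ meets $B(T)$ or the labels of the common ancestors. This has probability $O(k^2/h)$.
* $W$ meets the trace of $e$, and $e'\notin\Gamma$. Renaming all states leaves $\Gamma$ unchanged, so this has probability $O(k\ell/h)\cdot O(k\ell^2/h)$.
* $W$ meets both traces outside their common part. Given the common labels, the remaining parts lie in independent random subtrees. So this has probability $O(k^2\ell^2/h^2)$.

The total probability is $O(k^2/h)$. Outside these cases, one of $e,e'$ belongs to $\Gamma$ and has a trace avoiding $W$. Start the chain there, and discard the blocks below $1^k$. This removes at most $2\cdot2^{d-k}=O(2^d/h)$ further blocks. ∎

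### 5.3 ALMOST ALL TREES

For a nonempty set $W$ disjoint from $B(T)$, define the *gain*

$$\gamma(T,W)=\inf_g\ \log\frac{g(B(T))}{g(W)},$$

where $g$ ranges over the 2-monotone representations of $T$. Set $\gamma(T,W)=0$ if $W$ meets $B(T)$.

The crest contains the root label, so $\gamma\ge0$. By Proposition 3, $\gamma\le2^h$ at height $h$. Let $f(h)$ be the least value of $\mathbb E\,\gamma(T,W)$ over fixed nonempty sets with $|W|\le2\lceil\log h\rceil$, where $T$ is a random tree of height $h$.

**Proposition 7:** There is a constant $c>0$ such that $f(h)\ge c\,2^h/h^{3/2}$ for all large $h$.

Proof: First, $f(h)>0$ for large $h$. Given $W$, some tree has its crest and the label $x_0$ of its left child outside $W$. For that tree,

$$g(B(T))>g(W\cup\{x_0\})\ge g(W)+g(\{x_0\})>2g(W),$$

so its gain is at least 1.

Now take the chain of Proposition 6. Put $W_1=W$ and $W_r=W(s_{r-1},s_r)$ for $r>1$. Each $W_r$ is a nonempty subset of $C_{s_r}\setminus B_{s_r}$. If the chain is nonempty, every 2-monotone representation satisfies

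$$
\begin{aligned}
g(W)&\le g_{s_1}(W_1),\\
2^{\gamma(T_{s_r},W_r)}\,g_{s_r}(W_r)&\le g_{s_r}(B_{s_r})&&(1\le r\le N),\\
g_{s_r}(B_{s_r})&\le g_{s_{r+1}}(W_{r+1})&&(1\le r<N),\\
g_{s_N}(B_{s_N})&<g(B(T)).
\end{aligned}
$$

The first three lines follow from (1), the definition of the gain, and (6). The last holds because $s_N$ is not below $1^k$, so that $D_{s_N}\cup B_{s_N}\prec B(T)$.

Let $R$ be the set of indices with $|W_r|\le2k'$. Since gains are nonnegative, we obtain

$$\gamma(T,W)\ge\sum_{r\in R}\gamma(T_{s_r},W_r), \tag{7}$$

which also holds for the empty chain.

An index $r>1$ belongs to $R$ if the last common ancestor of $s_{r-1}$ and $s_r$ has depth at least $d-k'$. There are fewer than $2^{d-k'}$ nodes of smaller depth, and each is the last common ancestor of at most one consecutive pair. Hence $|R|\ge N-2^{d-k'}$, and

$$\mathbb E|R|\ge2^d\Big(1-\frac{3d}{2h}-O(k^2/h)\Big). \tag{8}$$

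Condition on all labels on the traces. This fixes the chain, the sets $W_r$, and $R$. The subtrees at the blocks are then independent, and each is uniform subject to its ordered crest.

By symmetry, all ordered crests avoiding $W_r$ give the same mean gain, while crests meeting $W_r$ give gain zero. So every term of (7) has conditional mean at least $f(h-d)$. Therefore

$$f(h)\ge2^d\Big(1-\frac{3d}{2h}-O(k^2/h)\Big)f(h-d).$$

Put $\varphi(h)=f(h)h^{3/2}2^{-h}$. Since $(h/(h-d))^{3/2}\ge1+3d/(2h)$ and $d^2=o(h)$,

$$\varphi(h)\ge\big(1-O(h^{-1}\log^2h)\big)\,\varphi(h-d).$$

Iterate the step $h\mapsto h-\lceil h^{1/10}\rceil$ until the height falls below a large constant $h_0$. Only $O(x^{9/10})$ of the heights visited lie in an interval $[x,2x]$. Their error terms total $O(x^{-1/10}\log^2x)$, which is summable as $x$ ranges over powers of 2. The product of the factors is thus bounded away from zero. The iteration ends in $[h_0/2,h_0)$, where $\varphi$ has a positive minimum. ∎

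We can now prove the main result.

**Proposition 8:** There are constants $c_1,c_2>0$ such that the fraction of trees on $n$ states satisfying

$$c_1\frac{2^n}{n^{3/2}}\ \le\ b_2(T)\ \le\ b_{\rm Bel}(T)\ \le\ c_2\frac{2^n}{n^{3/2}}$$

tends to 1. Moreover, fix a state $\omega$. For a fraction of trees tending to 1, every 2-monotone representation satisfies

$$0<g(\{\omega\})\le2^{-c_12^n/n^{3/2}}.$$

Proof: The upper bound follows from Propositions 3 and 4.

For the lower bound, apply (7) with $h=n$ and $W=\{\omega\}$. By (8), the nonnegative variable $2^d-|R|$ has mean $o(2^d)$. Hence $|R|\ge2^{d-1}$ with probability tending to 1.

Condition on trace labels for which this holds. The right side of (7) is a sum of at most $2^d$ independent variables in $[0,2^{n-d}]$, so its variance is at most $2^{2n-d}$. By Proposition 7, its mean is at least

$$2^{d-1}f(n-d)\ge\frac c2\,\frac{2^n}{n^{3/2}}.$$

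By Chebyshev's inequality, the sum falls below half its mean with probability $O(n^32^{-d})=o(1)$.

Thus, with probability tending to 1, $\gamma(T,\{\omega\})\ge c_12^n/n^{3/2}$, where $c_1=c/4$. Since $g(B(T))\le1$, the bound on $g(\{\omega\})$ follows. This value is the difference between the values of $\{\omega\}$ and $\emptyset$, so it also gives the lower bound on $b_2(T)$. ∎

## 6 CONCLUDING REMARKS

Dubois and Prade (1995) suggested that the useful acceptance functions may differ little from possibility measures. In the tie-free case, each conditioning rule taken alone does behave like revision by a single ranking. Mixing the rules gives doubly exponentially many deductively closed behaviours, and belief functions realize all of them. For almost all of them, however, any belief function must use doubly exponentially small degrees of belief. Passing to 2-monotone capacities does not avoid this, whereas passing to coherent lower probabilities does.

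The dual of a measure representing a tree represents the mirror image of that tree, with the same precision. The precision bounds therefore also hold for plausibility functions and for the duals of 2-monotone capacities.

These bounds concern the size of the values and of their differences. They do not exclude shorter symbolic or floating-point descriptions. Measures with ties have not been classified here, and "almost all" refers throughout to the tie-free class. It remains open whether $n^{3/2}2^{-n}b_{\rm Bel}(T)$ converges in probability, and whether $b_2$ would give the same limit.
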